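# The Test Budget of a Local Level-Set Model, to Within Two Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partition-based falsification methods such as Part-X give each subregion its own surrogate and a fixed number of tests. We ask how accurately those tests can locate the boundary of the falsifying set as the subregion shrinks. We consider a cube of side $2h$ in $\mathbb R^d$ and a smooth robustness function whose derivative in a known coordinate is bounded away from zero. The method may be adaptive and randomized, but it uses only its own tests, placed within $O(h)$ of the cube. Let $D=\binom{K+d-2}{d-1}$. With exact function values, the least budget giving boundary error $O(h^K)$ lies between $D+\lceil\log_2K\rceil$ and $D+\lceil\log_2(K-1)\rceil+2$, for all $d\ge1$ and $K\ge2$. This extends the Kung–Traub count from roots to hypersurfaces. The lower bound also holds on average under the Gaussian process prior of Part-X. If $d\ge2$ and values are accurate only to $h^K$, then for large $K$ the surplus over $D$ is proportional to $D$.

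## 1 Introduction and Motivation

Falsification searches for the inputs $x\in\mathbb R^d$ at which a robustness function $f$ is nonpositive. The Part-X algorithm of Pedrielli et al. [1] estimates the whole set $\mathcal L_0=\{f\le0\}$ and its volume. It partitions the input space, fits a separate Gaussian process in each undecided subregion from a fixed budget of tests, and branches further. The analysis in [1] addresses the probability that the misclassified volume is below a tolerance. It does not say how small that volume can be for a given budget per subregion.

We study this question for arbitrary surrogates and sampling rules. A local model has *order $K$* if, in a cube of side $2h$, it misplaces the boundary by $O(h^K)$ on average. A regular boundary meets about $h^{1-d}$ cubes. For $d\ge2$, spending $T$ tests on these cubes therefore leaves a misclassified volume $O(T^{-K/(d-1)})$. The local order sets the global rate.

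There are two evident costs. The boundary is locally a graph over $d-1$ variables, with
$$D(K)=\binom{K+d-2}{d-1}$$
Taylor coefficients of degree below $K$. Also, locating even one boundary point to accuracy $h^K$ takes about $\log_2K$ tests. Root finding along $D(K)$ parallel lines pays the product of these costs. The elementary lower bounds give only their maximum.

We show that, with exact values and a known direction transversal to the boundary, the true cost is their **sum**, to within two tests. The lower bound holds because, whatever the sampling rule, the first $\lceil\log_2K\rceil$ tests remove none of the $D(K)$ degrees of freedom at scale $h^{K-1}$.

Our results concern the step performed in one cubic subregion, started afresh. Part-X also has elongated boxes, inherits test locations from parent regions and resamples classified regions. We do not bound the benefit of those features.

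## 2 Literature Review

Two areas are relevant: level-set estimation by partitioning (Section 2.1) and the optimal order of root finding (Section 2.2).

### 2.1 Local models for level-set estimation

**Partitioning.** Bernard et al. [2] use one test per cube and obtain the optimal deterministic rate $T^{-1/(d-1)}$ for failure probabilities of Lipschitz functions, under a level-set condition. Bachoc, Cesari and Gerchinovitz [3] reduce level-set approximation to local function approximation with a fixed number of tests per cube. Their instances use one test for order up to one and $2^d$ tests for order up to two. Croci, Haji-Ali and Powell [4] use local approximations built from noisy values. These methods approximate $f$ on the whole cell, which at order $K$ takes $\binom{K+d-1}{d}$ interpolation points.

**Height functions.** Searching along parallel lines and combining the crossings is standard in active learning [5] and in quadrature on implicit domains [6]. With an optimal root finder on each line, order $K$ costs $D(K)(1+\lceil\log_2K\rceil)$ tests.

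### 2.2 Optimal order of root finding

Kung and Traub [7] obtained order $2^{n-1}$ from $n$ evaluations by inverse interpolation, and conjectured that no iteration without memory does better. Early order barriers are in [8, 9]. Colbrook [10] recently proved the conjecture, and Castro Marín [11] treats a related barrier for systems. These results concern an isolated root. They are the closest earlier work, and the case $d=1$ of our count is not new. We know of no earlier sharp count for a zero set of positive dimension.

We borrow the inverse interpolation of [7] and the conditioning of Gaussian measures on adaptive information [12]. The determinant identity in Lemma 6 is the one behind information-gain bounds [13].

### 2.3 Contributions

In the setting defined in Section 3.1, we prove the following.

1. With exact values, the least budget for order $K$ is determined to within two tests, in every dimension (Theorem 1).
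2. The lower bound holds on average under the prior of [1], with known hyperparameters, on a regular grid of separate local models. A weaker bound applies to local estimates of the falsification volume (Theorem 2).
3. For $d\ge2$ and values accurate to $h^K$, the least budget is $D(K)+\Theta_d(D(K))$ as $K\to\infty$ (Theorem 3).

## 3 Local Models: a Fixed Budget in a Shrinking Subregion

### 3.1 Budget and order

Let $S=[-1,1]^d$ and $\sigma_h=[-h,h]^d$. Write $x=(u,y)$ with $u\in\mathbb R^{d-1}$, and let $v$ denote volume. Let $\mathcal P_k$ be the polynomials in $u$ of degree below $k$, so that $\dim\mathcal P_k=D(k)$. Put $\|f\|_{C^r}=\max_{|\alpha|\le r}\sup_S|\partial^\alpha f|$ and
$$\mathcal F_h(r,M)=\{f\in C^r(S):\ \|f\|_{C^r}\le M,\ \ \partial_yf\ge1/M,\ \ |f(0)|\le Mh\}.$$
For small $h$, the zero set of such an $f$ above $[-h,h]^{d-1}$ is a graph $y=\varphi_f(u)$, with $|\varphi_f|\le dM^2h$.

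A *local model* with budget $n$ and reach $\lambda$ tests points $x_1,\dots,x_n\in\lambda\sigma_h$ and returns a set $\widehat{\mathcal L}$. Each choice depends measurably on the earlier values and on an independent random seed. The error is the mean thickness of the misclassified layer:
$$\mathrm{err}=\frac{v\big((\widehat{\mathcal L}\,\triangle\,\mathcal L_0)\cap\sigma_h\big)}{(2h)^{d-1}}.$$
If the model instead returns a number $\widehat v$, we put $\mathrm{err}^{\rm vol}=|\widehat v-v(\mathcal L_0\cap\sigma_h)|/(2h)^{d-1}$.

**Definition 1 (Order).** We say that $n$ tests *attain order $K$* if the following holds for some $r$. For every $M\ge2$ there are $C_0$ and $\lambda$ such that, for all small $h$, some local model with budget $n$ and reach $\lambda$ has $\mathbb E\,\mathrm{err}\le C_0h^K$ for every $f\in\mathcal F_h(r,M)$. The least such $n$ is denoted by:

- $N(K)$ when values are exact;
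- $N^{\rm tol}(K)$ when each value may carry an arbitrary error of size at most $h^K$;
- $N^{\rm fix}(K)$ when values are exact and all points are chosen before any value is seen.

Our lower bounds hold for every $r$. Our algorithms are deterministic and need only $r=K$.

### 3.2 Sampling with exact values

Algorithm 1 first finds one point close to the boundary. That point lies exactly on its own level set, so the Taylor expansion of this level set can be measured at arbitrarily small scales. Each coefficient then costs one test.

> **Algorithm 1.** Put $\ell=\lceil\log_2(K-1)\rceil$, $F(y)=f(0,y)$ and $\delta_k=h^{(K-1)!/k!}$.
>
> **Step 1.** Test $F$ at $y_1=0$ and $y_2=h$. For $j=2,\dots,\ell+1$, let $Q_j$ have degree below $j$ and satisfy $Q_j(F(y_i))=y_i$ for $i\le j$. Test at $y_{j+1}=Q_j(0)$, moved by at most $h^K$ if necessary to avoid earlier points. Put $y^\circ=y_{\ell+2}$ and $x^\circ=(0,y^\circ)$.
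>
> **Step 2.** With one more test, compute $a=(F(y^\circ+\delta_1)-F(y^\circ))/\delta_1$.
>
> **Step 3.** For $k=1,\dots,K-1$, take a fixed set of $D(k+1)-D(k)$ points $w\in[-1,1]^{d-1}$ that is unisolvent for homogeneous polynomials of degree $k$. Test at
> $$x_w=\Big(\delta_kw,\ y^\circ+\sum_{1\le i<k}\widehat\psi_i(\delta_kw)\Big).$$
> Let $\widehat\psi_k$ be homogeneous of degree $k$, with $\widehat\psi_k(w)=(f(x^\circ)-f(x_w))/(a\delta_k^k)$.
>
> **Output** the set $\{y\le y^\circ-f(x^\circ)/a+\sum_k\widehat\psi_k(u)\}$.

### 3.3 Sampling with a simulation tolerance

The scales $\delta_k$ are far too small for inexact values. Algorithm 2 avoids them by roughly doubling the order in each batch. Throughout the paper,
$$m=\lceil\log_2K\rceil,\qquad K_j=\lceil K/2^{m-j}\rceil\quad(0\le j\le m).$$
Thus $K_0=1$, $K_1=2$, $K_m=K$ and $K_{j-1}<K_j\le2K_{j-1}$.

> **Algorithm 2.** The positive constants $A_j$ are fixed in Lemma 5.
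>
> **Batch 1.** Test $(0,(dM^2+1)h)$ and its $d$ translates by $h$ in the positive coordinate directions.
>
> **Fit after batch $j$.** In a fixed sequence that is uniformly dense in $\mathcal F_h(K,M)$, let $f_j$ be the first function matching all values so far to within $2h^K$.
>
> **Batch $j+1\le m$.** Test $(hw,\ \varphi_{f_j}(hw)+2A_jh^{K_j})$, where $w$ runs over a fixed set of $D(K_{j+1})$ points of $[-1,1]^{d-1}$ that is unisolvent for $\mathcal P_{K_{j+1}}$.
>
> **Output** the set $\{f_m\le0\}$.

## 4 Theoretical Analysis

We first show that a perturbation which is invisible to the tests forces an error (Lemmas 1–2). We then construct such a perturbation (Lemma 3) and analyze Algorithm 1 (Lemma 4). These results give Theorems 1–2. Lemmas 5–6 treat inexact values.

### 4.1 Assumptions and Notation

Fix $d$, $K\ge2$, $n$, $M\ge2$ and $\lambda$. The positive constants $c,C$ may depend on fixed parameters, but never on $h$, on the function or on the sampling rule. We always take $h$ sufficiently small, with the same uniformity.

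For the lower bounds, put $J=n+K$ and take $r\ge dJ$. This loses nothing, since increasing $r$ shrinks $\mathcal F_h(r,M)$. Let $V_k$ be the polynomials in $x$ of degree below $k$ in each variable. Give $V_{2J}$ the basis
$$e_0=h,\qquad e_\alpha=c_\alpha x^\alpha\quad(\alpha\ne0),$$
with fixed positive weights $c_\alpha$. Let $|g|$ be the Euclidean norm of the coordinates of $g$ in this basis. For $G\in C^r(S)$ put
$$\|G\|=\|G\|_{C^r}+|G(0)|/h.$$
The two norms are equivalent on $V_{2J}$, uniformly in $h$. Also $\|GH\|\le C\|G\|\,\|H\|_{C^r}$. For a polynomial $p$ in a rescaled variable, $|p|_2$ is the Euclidean norm of its ordinary coefficients.

**Assumption 1 (Random landscape).** We have $f=f_*+\sum_\alpha\xi_\alpha e_\alpha$, where $f_*\in C^r(S)$ is fixed. Test $j$ returns $Y_j=f(x_j)+\nu\zeta_j$, where $\nu\in\{0,h^K\}$. All $\xi_\alpha$ and $\zeta_j$ are independent standard normal variables.

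**Definition 2 (Crossing).** The event $\mathcal C$ holds if:

- $\|f\|_{C^r}\le M$ and $|f(0)|\le Mh$;
- $\partial_yf\ge1/M$ on $\sigma_h$;
- $f(u,-h)<0<f(u,h)$ for all $u\in[-h,h]^{d-1}$.

On $\mathcal C$ we have $\|f\|\le2M$, and the zero set in $\sigma_h$ is a graph $y=\varphi_f(u)$. We write $[G]_f$ for the average of $|G(u,\varphi_f(u))|$ over $u\in[-h,h]^{d-1}$.

Let $\mathcal A$ be the event that $\mathcal C$ holds, $f\in\mathcal F_h(r,M)$, and all $|\zeta_j|\le1$. When $f_*=y$, this event contains a ball of fixed radius about $(\xi,\zeta)=0$. Hence
$$\mathbb P(\mathcal A)\ge\pi_0>0\quad\text{when } f_*=y,\tag{1}$$
with $\pi_0$ independent of $h$.

Write $Y_j=f_*(x_j)+\langle b_j,(\xi,\zeta)\rangle$. Here $b_j=((e_\alpha(x_j))_\alpha,\nu\mathbf 1_j)$, and $\mathbf 1_j$ is the $j$th unit vector of $\mathbb R^n$. The vector $b_j$ is determined by the seed and the earlier values. By induction, given the seed and $Y_1,\dots,Y_j$, the vector $(\xi,\zeta)$ is standard Gaussian on an affine space parallel to $\{b_1,\dots,b_j\}^\perp$. In particular, given the past, $Y_j$ is normal with standard deviation
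$$s_j=\operatorname{dist}\big(b_j,\operatorname{span}(b_1,\dots,b_{j-1})\big).$$

**Definition 3 (Generic run).** The event $\mathcal G_\eta$ holds if $|Y_j|\ge\eta s_j$ for all $j\le n$.

The bound on the normal density gives $\mathbb P(\mathcal G_\eta^c)\le n\eta$.

**Definition 4 (Hidden displacement).** Let $\mathcal N$ be the space of pairs $(g,z)\in V_J\times\mathbb R^n$ with $g(x_j)+\nu z_j=0$ for all $j$. On $\mathcal C$, put
$$\rho=\sup\{[g]_f:\ (g,z)\in\mathcal N,\ |g|^2+|z|^2\le1\}.$$

### 4.2 Main Results

**Lemma 1 (Reduction to polynomials).** *Given at most $n$ points of $S$ and $G\in C^r(S)$, there is $g\in V_J$ that agrees with $G$ at those points and satisfies*
$$|g|\le C\|G\|,\qquad\sup_{x\in\sigma_h}|g(x)-G(x)|\le Ch^K\|G\|.$$

*Proof.* Use tensor-product Hermite interpolation. In each variable, take as nodes $K$ copies of $0$ and the corresponding coordinates of the given points, counted with multiplicity. The Newton coefficients are mixed divided differences of total order at most $d(J-1)$. By the Hermite–Genocchi formula they are bounded by $\|G\|_{C^r}$. The Newton basis polynomials have bounded coefficients, and $g(0)=G(0)$. This gives the first bound. All derivatives of $g-G$ of order below $K$ vanish at $0$, so Taylor's theorem gives the second. ∎

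**Lemma 2 (Hidden displacement forces error).** *Under Assumption 1, for all $t,\varepsilon>0$,*
$$\mathbb P(\mathcal C,\ \rho\ge t,\ \mathrm{err}\le\varepsilon t)\le C\varepsilon .$$
*If $\nu=0$, then also $\mathbb P(\mathcal C,\ \rho\ge t,\ \mathrm{err}^{\rm vol}\le\varepsilon t^2)\le C\varepsilon$.*

*Proof.* Condition on the seed and all returned values. This fixes the output and $\mathcal N$. Let $(g_i,z_i)$, $i\le L$, be an orthonormal basis of $\mathcal N$, where $L\le C$. If $\rho\ge t$, then $[g_i]_f\ge t/L$ for some $i$.

If $f$ and $f'=f+ag$ both satisfy $\mathcal C$, the mean value theorem gives
$$|a|\,[g]_f=[f']_f\le M\operatorname{avg}_u|\varphi_f-\varphi_{f'}|.\tag{2}$$
The last average is at most $\mathrm{err}(f)+\mathrm{err}(f')$. So the event
$$\{\mathcal C,\ [g_i]_f\ge t/L,\ \mathrm{err}\le\varepsilon t\}$$
meets each line of direction $(g_i,z_i)$ in a set of diameter at most $2ML\varepsilon$. The conditional law along such a line is normal with variance one. The event therefore has probability at most $C\varepsilon$, and we sum over $i$.

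For the volume, use the direction $(g_i^2,0)$. The polynomial $g_i^2$ lies in $V_{2J}$, vanishes at all tests, and has $|g_i^2|\le C$. Also $[g_i^2]_f\ge[g_i]_f^2$. Since $g_i^2\ge0$, the two falsifying sets are nested. The average in (2) is then at most $\mathrm{err}^{\rm vol}(f)+\mathrm{err}^{\rm vol}(f')$, and the same argument applies. ∎

The next lemma is the core of the lower bound. Adding a multiple of $f$ to a perturbation does not change its values on the boundary. We use this freedom to cancel the first $m$ tests.

**Lemma 3 (The first $m$ tests impose no constraint).** *Under Assumption 1, let $\nu=0$ and $n=D(K)+m-1$. For each $\eta>0$ there is $c_\eta>0$ such that, for small $h$, we have $\rho\ge c_\eta h^{K-1}$ on $\mathcal C\cap\mathcal G_\eta$.*

*Proof.* Constants here may depend on $\eta$. Suppose that $G\in C^r(S)$ vanishes at $x_1,\dots,x_{j-1}$. Apply Lemma 1 at $x_1,\dots,x_j$. The resulting vector $(g,0)$ is orthogonal to $b_1,\dots,b_{j-1}$, so
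$$|G(x_j)|=|\langle(g,0),b_j\rangle|\le s_j|g|\le C|f(x_j)|\,\|G\|.\tag{3}$$
For such $G$, define
$$T_jG=G-\frac{G(x_j)}{f(x_j)}\,f.$$
If $f(x_j)=0$, then $G(x_j)=0$ by (3), and we set $T_jG=G$. In both cases $T_jG$ vanishes at $x_j$, equals $G$ on $\{f=0\}$, and has $\|T_jG\|\le C\|G\|$.

Let $\chi$ be a monomial in the $d$ symbols $h,u_1,\dots,u_{d-1}$. Call $G$ a *$j$-lift* of $\chi$ if
$$G=\chi\ \text{ on }\{f=0\},\qquad G(x_1)=\dots=G(x_j)=0,\qquad\|G\|\le C.$$
We claim that for $1\le j\le m$, every monomial of degree $2^{j-1}$ has a $j$-lift.

For $j=1$ we have $\|\chi\|\le2$, and $T_1\chi$ is a lift. For the inductive step, factor a monomial of degree $2^j$ into two monomials of degree $2^{j-1}$, with $j$-lifts $G_1$ and $G_2$. Consider
$$G_1\cdot T_{j+1}G_2 .$$
The first factor vanishes at $x_1,\dots,x_j$ and the second at $x_{j+1}$. The product has bounded norm and the required values on $\{f=0\}$. This proves the claim.

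Since $2^{m-1}\le K-1$, every monomial of degree $K-1$ is a multiple of one of degree $2^{m-1}$. Multiplying a lift by the cofactor shows that it too has an $m$-lift. These monomials are the $D(K)$ functions $h^{K-1}(u/h)^\alpha$ with $|\alpha|<K$.

Only $D(K)-1$ tests remain. Some linear combination $G$ of the lifts, with a unit coefficient vector, therefore vanishes at all $n$ tests. It has $\|G\|\le C$. On $\{f=0\}$ it equals $h^{K-1}p(u/h)$, where $p\in\mathcal P_K$ and $|p|_2=1$. Equivalence of norms on $\mathcal P_K$ gives $[G]_f\ge ch^{K-1}$.

Lemma 1 now gives $(g,0)\in\mathcal N$ with $|g|\le C$ and $[g]_f\ge ch^{K-1}-Ch^K$. ∎

**Corollary 1.** *Under the hypotheses of Lemma 3, for every $\beta>0$ there is $c>0$ such that, for small $h$,*
$$\mathbb P(\mathcal C,\ \mathrm{err}\le ch^{K-1})\le\beta,\qquad\mathbb P(\mathcal C,\ \mathrm{err}^{\rm vol}\le ch^{2K-2})\le\beta.$$
*The constant and the threshold for $h$ do not depend on $f_*$ or on the local model.*

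*Proof.* Take $\eta=\beta/(2n)$. Apply Lemma 2 with $t=c_\eta h^{K-1}$ and $C\varepsilon=\beta/2$. ∎

**Lemma 4 (Algorithm 1).** *Algorithm 1 uses $D(K)+\ell+2$ tests, has bounded reach, and has $\mathrm{err}\le Ch^K$ on $\mathcal F_h(K,M)$.*

*Proof.* The three steps use $\ell+2$, $1$ and $D(K)-1$ tests.

The inverse of $F$ has bounded derivatives up to order $K\ge\ell+1$. The interpolation error formula gives
$$|F(y_{j+1})|\le C\prod_{i\le j}|F(y_i)|+Ch^K.$$
Both $F(y_1)$ and $F(y_2)$ are $O(h)$. By induction, $|F(y_j)|\le Ch^{\min(2^{j-2},K)}$ for $j\ge2$. Hence every $y_j$ is $O(h)$, and $|f(x^\circ)|\le Ch^{K-1}$. Step 2 gives $a\ge1/M$ and $a=\partial_yf(x^\circ)+O(\delta_1)$.

The level set through $x^\circ$ is a graph $y=\psi(u)$ with bounded derivatives up to order $K$. Write
$$\psi(u)=y^\circ+\sum_{k=1}^{K-1}\psi_k(u)+O(|u|^K),$$
with $\psi_k$ homogeneous of degree $k$. We prove by induction that $|\widehat\psi_k-\psi_k|_2\le C\delta_k$.

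For $k\ge2$, the errors of lower degree contribute $O(\delta_{k-1}\delta_k)=O(\delta_k^{k+1})$ at $u=\delta_kw$, because $\delta_{k-1}=\delta_k^k$. For $k=1$ there are no such errors. So $x_w$ lies at height $-\delta_k^k\psi_k(w)+O(\delta_k^{k+1})$ above the graph of $\psi$, and within $O(\delta_k)$ of $x^\circ$. By the mean value theorem,
$$f(x^\circ)-f(x_w)=\big(a+O(\delta_k)\big)\big(\delta_k^k\psi_k(w)+O(\delta_k^{k+1})\big).$$
Thus $\widehat\psi_k(w)=\psi_k(w)+O(\delta_k)$, and unisolvence completes the induction.

Since $\delta_k\le h^{K-k}$, the polynomial $y^\circ+\sum_k\widehat\psi_k$ is within $Ch^K$ of $\psi$ on $[-h,h]^{d-1}$. Finally, $f(x^\circ)=(a+O(h))(\psi-\varphi_f)$ there. Together with $|f(x^\circ)|\le Ch^{K-1}$, this gives $\varphi_f=\psi-f(x^\circ)/a+O(h^K)$. ∎

**Theorem 1 (Exact values).** *For all $d\ge1$ and $K\ge2$,*
$$\binom{K+d-2}{d-1}+\lceil\log_2K\rceil\ \le\ N(K)\ \le\ \binom{K+d-2}{d-1}+\lceil\log_2(K-1)\rceil+2.$$

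*Proof.* The upper bound is Lemma 4. Suppose that fewer than $D(K)+m$ tests attain order $K$. Adding unused tests, assume $n=D(K)+m-1$. Run the model under Assumption 1 with $f_*=y$, $\nu=0$ and $M=2$. Its guarantee gives $\mathbb E[\mathrm{err};\mathcal A]\le C_0h^K$. By (1) and Corollary 1 with $\beta=\pi_0/2$, the same expectation is at least $c\pi_0h^{K-1}/2$. This is impossible for small $h$. ∎

The same obstruction appears when the prior used in [1] is exactly correct.

**Theorem 2 (Gaussian process prior).** *Let $f$ be a Gaussian process on $\mathbb R^d$ with constant mean $\mu$ and covariance $\tau^2\exp(-\sum_l\theta_l(x_l-x_l')^2)$, where $\tau,\theta_l>0$. All hyperparameters may be known. Fix $K\ge2$ and $\lambda$. Partition $S$ into a regular grid of cubes of side $2h$. Give each cube a local model of reach $\lambda$ that sees only its own tests and uses fewer than $D(K)+\lceil\log_2K\rceil$ exact values.*

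*For small $h$, the expected misclassified volume in $S$ is at least $ch^{K-1}$. If the models instead estimate the falsifying volumes of their cubes, the expected sum of their absolute errors is at least $ch^{2K-2}$.*

*Proof.* By stationarity, consider the cube $\sigma_h$, and again take $n=D(K)+m-1$. Multiplying $f$ by $E(x)=\exp(\sum_l\theta_lx_l^2)$ changes neither its sign nor the information in a test. Expanding the covariance gives, in law,
$$\widetilde f:=Ef=\mu E+\sum_{\alpha\in\mathbb N^d}c_\alpha\xi_\alpha x^\alpha,\qquad c_\alpha=\tau\prod_l\sqrt{(2\theta_l)^{\alpha_l}/\alpha_l!}.$$
The series is almost surely entire, and $\widetilde f(0)$ is independent of $\widetilde f-\widetilde f(0)$. Below, $\mathcal C$ refers to $\widetilde f$.

Let $\mathbb Q$ be the law obtained by replacing the constant term $\widetilde f(0)$ with $h\xi_0$. Under $\mathbb Q$, Assumption 1 holds conditionally on the coefficients outside $V_{2J}$.

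For a large fixed $M$, the conditions
$$|\xi_0|\le\tfrac14,\qquad\partial_y\widetilde f(0)\ge1,\qquad\sum_l|\partial_{u_l}\widetilde f(0)|\le\tfrac14,\qquad\|\widetilde f-\widetilde f(0)\|_{C^r}\le M-1$$
have a positive $\mathbb Q$-probability $\pi_1$ that is independent of $h$. For small $h$ they imply $\mathcal C$. Corollary 1 therefore gives
$$\mathbb Q(\mathcal C,\ \mathrm{err}>ch^{K-1})\ge\pi_1/2.$$

On $[-Mh,Mh]$, the true density of $\widetilde f(0)$ is at least $ch$ times its density under $\mathbb Q$. The same event thus has true probability at least $ch$. Each cube contributes at least $c\,h\cdot h^{d-1}\cdot h^{K-1}$ to the expected misclassified volume, and there are $h^{-d}$ cubes. The statement about volumes follows in the same way from the second bound of Corollary 1. ∎

We now turn to inexact values.

**Lemma 5 (Algorithm 2).** *For suitable constants $A_j$, Algorithm 2 has bounded reach and has $\mathrm{err}\le Ch^K$ on $\mathcal F_h(K,M)$ whenever all values are accurate to $h^K$. It uses $\sum_{j=0}^mD(K_j)$ tests.*

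*Proof.* The count follows from $d+1=D(1)+D(2)$. Use the coordinates $(u,t)$, where $t=y-\varphi_f(u)$, on $\Omega=[-h,h]^{d-1}\times[-\frac12,\frac12]$. This change of variables and its inverse have bounded derivatives up to order $K$.

We prove by induction on $j$ that every $g\in C^{K_j}(\Omega)$ satisfies
$$\sup_u|g(u,0)|\le C\big(\varepsilon+h^{K_j}B\big).\tag{4}$$
Here $B=\|g\|_{C^{K_j}(\Omega)}$, and $\varepsilon$ is the largest absolute value of $g$ in the first $j$ batches.

Once (4) holds for $j$, apply it to $f_j-f$, which is at most $3h^K$ in absolute value at the tests. This gives $|\varphi_{f_j}-\varphi_f|\le A_jh^{K_j}$ and defines $A_j$ from the earlier constants. The heights $t$ in batch $j+1$ then lie between $A_jh^{K_j}$ and $3A_jh^{K_j}$. The heights in batch 1 lie between $h$ and $Ch$.

For $j=1$, (4) is the error bound for affine interpolation in the original coordinates. For $j\ge2$, write
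$$g(u,t)=g_0(u)+t\,g_1(u,t),\qquad g_1(u,t)=\int_0^1\partial_tg(u,st)\,ds,$$
and put $H=\sup_u|g_0(u)|$. Since $K_{j-1}\le K_j-1$, the $C^{K_{j-1}}$ norm of $g_1$ is at most $B$.

All earlier batches have heights at least $ch^{K_{j-2}}$. At their points, $|g_1(u,t)|\le C(H+\varepsilon)h^{-K_{j-2}}$. Apply (4) for $j-1$ to $g_1$, and use that $g_1$ is $B$-Lipschitz in $t$. At the points of batch $j$ this gives
$$|g_1(u,t)|\le C(H+\varepsilon)h^{-K_{j-2}}+Ch^{K_{j-1}}B.$$
There we have $t\le Ch^{K_{j-1}}$, and $K_{j-1}>K_{j-2}$. Hence
$$|g_0(hw)|\le\varepsilon+Ch(H+\varepsilon)+Ch^{2K_{j-1}}B.$$
Taylor's theorem and unisolvence give $H\le C\max_w|g_0(hw)|+Ch^{K_j}B$. Use $2K_{j-1}\ge K_j$ and absorb the term $ChH$ to obtain (4). The case $j=m$ gives the error bound. ∎

**Lemma 6 (A tolerance forces a surplus).** *Let $d\ge2$, and suppose that $n=D(K)+\Delta$ tests attain order $K$ with values accurate to $h^K$. Let $k\ge0$ be least with $D(k+1)>\Delta$. If $k<K$, then*
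$$(K-k)\,D(K-k)\le1+\Big(1-\frac1d\Big)(K-1)D(K)+K\Delta.\tag{5}$$

*Proof.* Use Assumption 1 with $f_*=y$, $\nu=h^K$ and $M=2$. By (1) and Markov's inequality, $\mathbb P(\mathcal A,\ \mathrm{err}\le2C_0h^K)\ge\pi_0/2$. Apply Lemma 2 with $t=Bh^K$ and $\varepsilon=2C_0/B$. For fixed large $B$ and fixed small $\eta$, it follows that every small $h$ admits an outcome in $\mathcal A\cap\mathcal G_\eta$ with $\rho\le Bh^K$. Fix such an outcome for each $h$.

For $g\in V_J$, take $z_j=-g(x_j)/h^K$ in Definition 4. Combining the result with Lemma 1 gives
$$[G]_f\le C\big(h^K\|G\|+\max_j|G(x_j)|\big)\qquad\text{for all }G\in C^r(S).\tag{6}$$
Write the $u$-coordinate of $x_j$ as $hw_j$. The $w_j$ are bounded, so we may pass to a sequence $h\to0$ along which $w_j\to\bar w_j$.

Apply (6) to $G=h^{K-1}p(u/h)$ with $p\in\mathcal P_K$. It gives $|p|_2\le Ch|p|_2+C\max_j|p(w_j)|$. Therefore
$$\text{no nonzero }p\in\mathcal P_K\text{ vanishes at every }\bar w_j.\tag{7}$$
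We now bound $\prod_js_j$ from both sides.

*Upper bound.* Since $D(K)+D(k+1)>n$, there is a nonzero pair $(p,q)\in\mathcal P_K\times\mathcal P_{k+1}$ for which
$$G=h^Kp(u/h)+f\cdot h^kq(u/h)$$
vanishes at all tests. We have $\|G\|\le C(h|p|_2+|q|_2)$ and $[G]_f\ge ch^K|p|_2$. So (6) gives $|p|_2\le C|q|_2$. Normalize $|q|_2=1$. Then
$$|f(x_j)|\,|q(w_j)|\le Ch^{K-k}\qquad\text{for all }j.$$

Pass to a subsequence with $q\to\bar q\ne0$. At least $D(K-k)$ indices have $\bar q(\bar w_j)\ne0$. Otherwise a nonzero element of $\mathcal P_{K-k}$ would vanish at all those points, and its product with $\bar q$ would contradict (7).

For these indices, $s_j\le|Y_j|/\eta\le Ch^{K-k}$. For the others, $s_j\le|b_j|\le C$. Hence
$$\prod_js_j\le Ch^{(K-k)D(K-k)}.$$

*Lower bound.* The product $\prod_js_j$ is the square root of the Gram determinant of $b_1,\dots,b_n$. By the Cauchy–Binet formula, it is at least the absolute value of any $n\times n$ minor of the matrix with these rows.

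By (7), choose $D(K)$ indices whose $\bar w_j$ are unisolvent for $\mathcal P_K$. Take the columns belonging to the monomials $u^\alpha$ with $|\alpha|<K$, and the noise columns of the other $\Delta$ indices. This minor is block triangular. Recalling that $e_0=h$, we obtain
$$\prod_js_j\ge c\,h^{1+\sum_{|\alpha|<K}|\alpha|+K\Delta}.$$
The $d$ numbers $\alpha_1,\dots,\alpha_{d-1},K-1-|\alpha|$ play symmetric roles, so $\sum_{|\alpha|<K}|\alpha|=(1-1/d)(K-1)D(K)$. Comparing exponents as $h\to0$ gives (5). ∎

**Theorem 3 (Values accurate to $h^K$).** *For $d\ge2$ and $K\ge2$, we have $N^{\rm tol}(K)\le\sum_{j=0}^mD(\lceil K/2^j\rceil)$. Moreover,*
$$1+\frac1{(d^2+d)^{d-1}}\ \le\ \liminf_{K\to\infty}\frac{N^{\rm tol}(K)}{D(K)}\ \le\ \limsup_{K\to\infty}\frac{N^{\rm tol}(K)}{D(K)}\ \le\ 1+\frac1{2^{d-1}-1}.$$

*Proof.* The first statement is Lemma 5. We have $D(k)\sim k^{d-1}/(d-1)!$, and $\lceil K/2^j\rceil\le2K/2^j$ for $j\le m$. By dominated convergence, the sum divided by $D(K)$ tends to $\sum_{j\ge0}2^{-j(d-1)}$. This is the stated upper bound.

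Let the lower limit be $1+\kappa^{d-1}$, where $\kappa\ge0$ by Theorem 1. We may assume $\kappa<1$. Along a sequence attaining this limit, the integer $k$ of Lemma 6 satisfies $\limsup k/K\le\kappa$. Dividing (5) by $KD(K)$ gives
$$1-d\kappa\le(1-\kappa)^d\le1-\frac1d+\kappa^{d-1}\le1-\frac1d+\kappa.$$
Thus $\kappa\ge1/(d^2+d)$. ∎

For comparison, we confirm that the classical interpolation count is optimal for designs chosen in advance. These include Latin hypercube designs.

**Proposition 1 (Fixed designs).** *For $d\ge1$ and $K\ge2$, we have $N^{\rm fix}(K)=\binom{K+d-1}{d}$.*

*Proof.* Polynomial interpolation of total degree below $K$ approximates $f$ to $O(h^K)$ on $\sigma_h$. Since $\partial_yf\ge1/M$, this attains order $K$.

With fewer points, fix the seed. There is a polynomial $p$ in $d$ variables, of degree below $K$, with $|p|_2=1$ and $p(x_j/h)=0$ for all $j$. Use Assumption 1 with $f_*=y$ and $\nu=0$.

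On $\mathcal C$ we have $\varphi_f(hw)/h=L_\xi(w)+O(h)$. Here $L_\xi$ is the affine function determined by the coefficients of degree at most one. Its law has no atoms and does not depend on $h$. The perturbation $h^{K-1}p(x/h)$ shows that
$$\rho\ge ch^{K-1}\big(\Phi(p,L_\xi)-Ch\big),\qquad\Phi(p,L)=\operatorname{avg}_{w\in[-1,1]^{d-1}}|p(w,L(w))|.$$

If $\Phi(p,L)=0$, then $y-L(w)$ divides $p$, which happens for only finitely many $L$. Hence $\mathbb P(\Phi(p,L_\xi)\le t)$ decreases to zero as $t\downarrow0$. This probability is upper semicontinuous in $p$, so Dini's theorem makes the convergence uniform over $|p|_2=1$. Lemma 2 and (1) now give $\mathbb E[\mathrm{err};\mathcal A]\ge ch^{K-1}$, which excludes order $K$. ∎

## 5 Numerical Results

The table evaluates the formulas above; it does not report experiments. The first two rows use the dimensions and the nominal budgets $n_0+n_{\rm BO}$ of the planar and F-16 studies in [1].

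| $d$ | Budget | Best order, fixed design | Order guaranteed by Algorithm 2 | Order guaranteed by Algorithm 1 | Ceiling on integer order for any local model |
|---|---|---|---|---|---|
| 2 | 20 | 5 | 9 | 14 | 16 |
| 3 | 40 | 5 | 6 | 7 | 8 |
| 2 | 100 | 13 | 48 | 91 | 93 |

In the plane, $n$ fixed tests give order about $\sqrt{2n}$. Adaptive tests with exact values give order $n-\log_2n+O(1)$, and Algorithm 2 gives about $n/2$ with inexact values. These are statements about the limit $h\to0$, with constants that depend on $K$.

## 6 Conclusion

For a smooth boundary with a known transversal direction, a local model of order $K$ needs $D(K)+\lceil\log_2K\rceil$ exact tests, and two more suffice. Smaller budgets fail even on average under the Gaussian process prior of Part-X. For $d\ge2$ and large $K$, a simulation tolerance equal to the target accuracy raises the cost by a constant fraction.

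We have not closed the two-test gap or found the constant in Theorem 3. Our bound for volume estimates has no matching upper bound. It also remains open how much is gained by passing information from a subregion to its children.
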